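\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathrm{P_b}}
\def\E{\mathbb{E}}

\title{The Limit of the $1/n$ Correction to Density Evolution for Irregular LDPC Codes below the BP Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An irregular low-density parity-check (LDPC) ensemble with bounded degrees is used on a binary memoryless symmetric (BMS) channel and decoded by $t$ iterations of belief propagation (BP). At block length $n$, its bit error probability differs from density evolution by $\alpha(t)/n+O(n^{-2})$. The cycle-free and single-cycle parts of $\alpha(t)$ can grow exponentially in $t$, and Mori, Kasai, Shibuya and Sakaniwa asked whether their sum converges at every noise level below threshold. We prove that it converges to the error floor constant of the cycles of degree-two variable nodes. The result holds for the erasure channel and for channels whose log-likelihood ratio $L$ has a bounded density, such as the Gaussian channel. It holds for an arbitrary BMS channel if the final decision is dithered by an amount that may be exponentially small in $t$. We exclude the $(2,2)$-regular ensemble and the boundary case $\lambda'(0)\rho'(1)\Pr(L<\infty)=1$.
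\end{abstract}

\section{Introduction}
Fix a degree distribution pair $(\lambda,\rho)$ and a BMS channel. Write $\Pb(n,t)$ for the ensemble average of the bit error probability after $t$ BP iterations at block length $n$. For fixed $t$,
\[
\Pb(n,t)=\Pb(\infty,t)+\alpha(t)\frac1n+O\Big(\frac1{n^2}\Big),
\]
where $\Pb(\infty,t)$ is given by density evolution \cite{mct}. Mori, Kasai, Shibuya and Sakaniwa \cite{src} split $\alpha(t)$ into a part due to cycle-free neighborhoods and a part due to single-cycle neighborhoods. They computed it for regular ensembles on the binary erasure channel (BEC). Both parts grow exponentially in $t$ once the erasure probability $\epsilon$ satisfies $\lambda'(0)\lambda'(1)\rho'(1)^2\epsilon>1$, which can happen far below the threshold. Numerically their sum still converges. They asked for a proof of convergence on the BEC and on BMS channels, at all noise levels below threshold.

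The limit was later found for regular ensembles on the BEC \cite{gap,single}. For irregular ensembles on the BEC, $\alpha(t)$ can be computed recursively \cite{exp,single}. Its convergence, and the extension to BMS channels, are left open in \cite{exp}. For general channels the closest result is due to Montanari \cite{mon}. At small noise, BP with the best iteration number has the same error floor $\alpha_\infty/n$ as maximum likelihood decoding, where
\begin{equation}\label{floor}
\alpha_\infty\triangleq\frac12\sum_{k\ge1}(\lambda'(0)\rho'(1))^k\Big(\Pr(Z_k<0)+\frac12\Pr(Z_k=0)\Big)
\end{equation}
and $Z_k$ is a sum of $k$ independent channel log-likelihood ratios (LLRs). As remarked in \cite{src}, the two parts of $\alpha(t)$ converge separately at such noise levels, so no cancellation is involved.

We prove that the cancellation persists up to the threshold.

\emph{Below the BP threshold, $\lim_{t\to\infty}\alpha(t)=\alpha_\infty$. This holds on the BEC, on channels with a bounded LLR density, and on any BMS channel with a slightly dithered final decision, apart from the two degenerate cases excluded in Theorem~\ref{main}.}

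On a soft channel every node of the neighborhood influences the decision. Moreover, BP counts an observation again each time it goes around a cycle, so the Bhattacharyya bound does not apply. We use the fact that the output of a check node is never more reliable than any of its inputs. When the degree-two variable nodes percolate, many of these inputs grow only linearly, at the speed of a branching random walk. They therefore cap the damage that a reused observation can do. The same speed appears in the Chernoff bound for paths, and the proof rests on this exact balance.

\section{Main result}
All degrees lie between $2$ and $d_{\max}$. Sockets are matched uniformly at random, and $n$ runs through lengths at which the degree fractions are exact. BP uses the parallel schedule without clipping, and the all-zero codeword is sent. Let $L\in(-\infty,\infty]$ be the channel LLR, and put
\[
\mu\triangleq\lambda'(0)\rho'(1),\quad \nu\triangleq\lambda'(1)\rho'(1),\quad
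\epsilon_0\triangleq\Pr(L<\infty),\quad \phi(a)\triangleq\E e^{-aL},\quad \mathfrak B\triangleq\phi(1/2).
\]
The channel is \emph{below threshold} if the message error probability of density evolution tends to $0$ and $\mu\mathfrak B<1$. Convergence alone implies $\mu\mathfrak B\le1$ \cite{mct}. So in a degraded family with strictly increasing $\mathfrak B$, every noise level strictly below the BP threshold qualifies.

A bit is decided by the sign of its final LLR plus an independent variable $U$. Ties are broken by a fair coin. The variable $U$ never enters the messages.

\begin{theorem}[The limit of the coefficient of $n^{-1}$]\label{main}
Let the channel be below threshold, and assume $\nu>1$ and $\mu\epsilon_0\ne1$. There is $c_0>0$ such that $\alpha(t)\to\alpha_\infty$ in each of the following cases.
\begin{itemize}
\item[(i)] $U=0$, and the finite part of $L$ has a bounded density.
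\item[(ii)] The channel is arbitrary, and $U$ is uniform on $[-\delta,\delta]$, where $e^{-c_0t}\le\delta\le1$.
\item[(iii)] The channel is arbitrary, $U=0$ and $\lambda_2=0$.
\end{itemize}
\end{theorem}

On the BEC the dither acts only as the fair coin, so (ii) covers the usual decoder. Counting an erasure as a whole error, as in \cite{src}, gives the limit $\frac12\mu\epsilon/(1-\mu\epsilon)$. This equals the constant obtained when $t\to\infty$ is taken first \cite{dru}. Hence the two limits commute at order $1/n$ for irregular ensembles below threshold.

The first step is an identity that pairs each cycle with the part of the cycle-free contribution that should cancel it. Non-rigorous formulas of this kind, comparing closed and open chains, are known for free energies on random graphs \cite{er,rrg}.

A \emph{skeleton} is a connected bipartite graph, which we complete as follows. A variable node with $b$ skeleton edges gets degree $l$ with weight $\lambda_l(l-1)\cdots(l-b+1)$. Check nodes are treated likewise with $\rho$. Independent density evolution trees are attached to the free sockets. The symbol $\int$ denotes the weighted sum over degrees and the expectation over everything else. It is a product measure over the skeleton nodes.

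Put $T\triangleq2t$. We use three skeletons.
\begin{itemize}
\item For $\int_{k,j}$, a cycle with $k$ variable nodes is joined to the root by a path of $j\ge0$ edges. The path is the \emph{tail}, and its node on the cycle is the \emph{junction}.
\item For $\int_{\infty,j}$, the cycle is replaced by two infinite rays from the junction. The weights on the rays are normalized so that $\int_{k,j}1=\nu^k\int_{\infty,j}1$.
\item For $\int_{0,j}$, the two rays are replaced by density evolution trees, keeping the total mass.
\end{itemize}

\begin{theorem}[The coefficient of $n^{-1}$ as a sum over cycles]\label{dec}
Let $\nu>1$, and let $f$ be the indicator of an error at the root. Then
\begin{equation}\label{sum}
\alpha(t)=\frac12\sum_{j<T}\sum_{k=1}^{T-j}\Big(\int_{k,j}f-\nu^k\!\int_{\infty,j}f\Big)
-\frac{\nu}{2(\nu-1)}\sum_{j<T}\Big(\int_{\infty,j}f-\int_{0,j}f\Big)+\E[fQ].
\end{equation}
The last expectation is over the cycle-free neighborhood. Here $Q$ is a linear combination of sums $\sum_u\chi(u)$ and $\sum_{u\ne u'}\chi(u)\chi'(u')$ over non-root nodes, where $\chi,\chi'$ are centered indicators of degrees. The coefficients depend only on $(\lambda,\rho)$ and the degree of the root.
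\end{theorem}

\begin{IEEEproof}
After averaging over the channel and $U$, $f$ is a function of the neighborhood. By linearity, let it be the indicator of one neighborhood $S$. If $S$ has two or more cycles, both sides vanish. If $S$ has one cycle, counting copies of the skeleton gives the coefficient $\frac12\int_{k,j}f$. The factor $\frac12$ accounts for the reflection of the cycle.

Let $S$ be a tree with limiting probability $\pi$. Suppose it has $N$ variable nodes, $N'$ check nodes, $e=N+N'-1$ edges and $A$ open sockets. Write the degree counts as $N_l=\lambda_lN+M_l$ and $N'_r=\rho_rN'+M'_r$. Put $Y=\sum lM_l$ and $Y'=\sum rM'_r$. Let $\equiv$ mean equality up to a quadratic form in $(M,M')$ plus an affine function of the degree counts, with coefficients as in the statement.

Let $\bar l$ be the mean variable degree. Expanding the falling factorials in the probability of $S$, as in \cite[Eq.~(6)]{single}, shows that the left side of (\ref{sum}) is $\pi/(2\bar l)$ times
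\begin{multline*}
e(e-1)-\sum_l\frac l{\lambda_l}N_l(N_l-1)-\sum_r\frac r{\rho_r}N'_r(N'_r-1)\\
\equiv-\big[\lambda'(1)N^2-2NN'+\rho'(1)N'^2+2NY+2N'Y'\big].
\end{multline*}
Counting sockets gives
\[
A-1=\lambda'(1)N-N'+Y,\qquad -1=\rho'(1)N'-N+Y'.
\]
Evaluate the form $(\rho'(1)x^2+2xx'+\lambda'(1)x'^2)/(\nu-1)$ on both sides of this pair. It shows that the bracket is $\equiv\rho'(1)A^2/(\nu-1)$.

On the right side, $\int_{k,j}f=0$ for $k\le T-j$. Also $\int_{\infty,j}f=\pi A_j/(\bar l\lambda'(1)\nu^{T-j})$, where $A_j$ counts the ordered pairs of open sockets whose paths to the root meet at distance $j$ from it. Sum the geometric series in $k$. The first two terms of (\ref{sum}) become $\pi/(2\bar l)$ times
\[
-\frac{\rho'(1)}{\nu-1}A(A-1)+\frac1{\nu-1}\sum_{u\in S}b_uo_u(o_u-1).
\]
Here $o_u$ is the number of sockets of $u$ pointing away from the root, and $b_u$ is $\rho'(1)$ for variable nodes and $\lambda'(1)$ for check nodes.

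What remains is therefore $\pi R$ with $R\equiv0$. Expand $M$ and $M'$ as sums over nodes, and eliminate $N'$ by the second socket identity. This gives $R=Q+c_1+c_2N$. If $f$ is the indicator of a given root degree, the left side and the first two terms of (\ref{sum}) vanish. So $R$ has conditional mean zero for every $t$. Since $Q$ is centered and the mean of $N$ grows with $t$, we get $c_1=c_2=0$.
\end{IEEEproof}

\section{Estimates along paths}
From now on the assumptions of Theorem~\ref{main} hold and $T$ is large. The letters $c,C$ denote positive constants independent of $T$, $\delta$ and a small parameter $\eta>0$. The constant $C_\eta$ may depend on $\eta$. We write $A\lesssim B$ for $A\le e^{C\eta T+o(T)}B$.

\subsection{Elementary bounds}
Represent a message with LLR $x$ by $z=e^{-x}\in[0,\infty)$. A node at distance $i$ from the root of the computation tree has \emph{age} $T-i$. For a node on a path, the \emph{side input} $\zeta=e^{-h}$ combines all its inputs from outside the path, including the channel value. A variable node maps $z$ to $\zeta z$, except that at age $0$ it simply emits $\zeta=e^{-L}$. A check node maps $z$ to
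\[
z\boxplus\zeta\triangleq\frac{z+\zeta}{1+z\zeta}\le z+\zeta ,
\]
with $\zeta=0$ if it has no other input.

The \emph{weight} of a node is $w=\zeta$ for a variable node and $w=\max(1,\zeta^2)$ for a check node. Put $d(z,\tilde z)\triangleq|z-\tilde z|/\max(z,\tilde z)$, with $d(0,0)=0$. Direct differentiation gives two facts.
\begin{itemize}
\item[(F1)] Each node map is $w$-Lipschitz and does not increase $d$.
\item[(F2)] At a check node, $z\boxplus\zeta\le e^{|h|}$ and $d(z\boxplus\zeta,\tilde z\boxplus\zeta)\le e^{|h|}|z-\tilde z|$.
\end{itemize}

Number the nodes of a path $1,2,\dots$ from its output end. The first $i$ nodes form the \emph{window} of length $i$. Let $z_i$ be the output of the path when node $i$ receives the input $0$, and let $z_0=0$. Call a node a \emph{source} if it is a check node or has age $0$. Then $z_i=z_{i-1}$ unless node $i$ is a source, and in that case
\begin{equation}\label{tel}
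\Delta_i\triangleq|z_i-z_{i-1}|\le\zeta_iw_{i-1}\cdots w_1 .
\end{equation}
Put $d_i\triangleq d(z_i,z_{i-1})$. The weight $W$ of a subpath is the product of its node weights, with $\zeta$ in place of $w$ at the source that ends a window.

\subsection{The speed of the messages}
On $(0,1)$ the function $\phi$ is log-convex, symmetric about $1/2$, and at most $\phi(0+)=\epsilon_0$. Define
\[
R(q)\triangleq1-\rho(1-q),\qquad G(q)\triangleq\epsilon_0\lambda(R(q)),\qquad G_2(q)\triangleq\epsilon_0\lambda_2R(q).
\]
If $\mu\epsilon_0>1$, let
\[
v\triangleq\max_{0<a\le1/2}\frac{-\log(\mu\phi(a))}{2a}>0,
\]
and let $s$ attain the maximum. Since $\phi'(1/2)=0$ and $\mu\mathfrak B<1$, we have $s<1/2$. Let $q_2$ and $q_*$ be the smallest positive fixed points of $G_2$ and $G$.

If $\mu\epsilon_0<1$, put $s=1/4$ and $q_2=q_*=0$, and take $v>0$ with $\mu\epsilon_0<e^{-2sv}$. In both cases, using the concavity of $G_2$,
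\begin{equation}\label{rates}
\mu\phi(s)\le e^{-2sv},\quad \phi(s)\lambda_2\rho'(1-q_2)<e^{-2sv},\quad G_2'(q_2)<1,\quad G'(q_*)\le1,\quad q_2\le q_*.
\end{equation}
Let $X_\theta$ be the LLR of a density evolution message of age $\theta$.

\begin{lemma}[Growth of the messages]\label{grow}
The following hold, with limits taken along even $\theta$.
\begin{itemize}
\item[(a)] $\E e^{-sX_\theta}\le Ce^{-sv\theta}$ for all $\theta$, and $\E e^{-aX_\theta}$ decays exponentially for each $a\in(0,1)$.
\item[(b)] $\liminf\Pr(|X_\theta|\le x\theta)\ge q_2$ for $x>v$.
\item[(c)] $\limsup\Pr(X_\theta\le x\theta)\le q_*$ for all $x$, and $\liminf\Pr(|X_\theta|\le x\theta)\to q_*$ as $x\to\infty$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Put $m_\theta=\E e^{-sX_\theta}$. The Bhattacharyya parameter of the messages tends to $0$, so $m_\theta\to0$. For even $\theta$ we have $m_{\theta+1}\le\rho'(1)m_\theta$ and
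\[
m_{\theta+2}\le\phi(s)\lambda(\rho'(1)m_\theta)\le m_\theta(e^{-2sv}+Cm_\theta).
\]
Hence $m_\theta$ is summable, and the first bound follows. H\"older's inequality and $\E e^{-X_\theta}\le1$ give the rest of (a). In particular $\Pr(X_\theta\le x\theta)\to0$ for $x<v$, so the absolute values in (b) and (c) are immaterial.

For the lower bounds we may assume $\mu\epsilon_0>1$. We use the embedded branching process familiar from the first-birth problem \cite{big}. Fix $x>v$. Let $Y$ count the descendants at distance $2K$ from a variable node that are reached through $K$ degree-two variable nodes with LLR sum at most $2Kx$. By Cram\'er's theorem, $\E Y=\mu^K\Pr(Z_K\le2Kx)>1$ for large $K$. Choose $p\in(0,q_2)$ with $1-\E(1-p)^Y>p$.

With probability $1-o(1)$ all LLRs in the top $2K+1$ levels are positive. Each check output there is then at most each of its inputs. So for large $\theta$, $\Pr(X_\theta\le y)\ge p$ implies $\Pr(X_{\theta+2K}\le y+2Kx)\ge p$. The induction can start, because $\Pr(X_\theta<\infty)$ follows the recursion $G$ and stays at least $q_2$.

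Thus $b(x)\triangleq\liminf\Pr(X_\theta\le x\theta)$ is positive for all $x>v$. One iteration gives $b(x')\ge G_2(b(x))$ for $x'>x$, and $b(x')\ge G(b(x))$ for $x'>d_{\max}x$. Iterating proves both lower bounds.

For the upper bound put $\bar b(x)=\inf_{x'>x}\limsup\Pr(X_\theta\le x'\theta)$, which vanishes for $x<v$. A check output is at least its smallest input minus $\log d_{\max}$. At a variable node of degree at least three, the output exceeds every input by $v\theta/2$ with probability $1-o(1)$. Hence
\[
\bar b(x)\le G_2(\bar b(x))+(G-G_2)(\bar b(x-v/2)).
\]
If $\bar b(x-v/2)\le q_*$, then $\bar b(x)-G_2(\bar b(x))\le q_*-G_2(q_*)$. Since $q-G_2(q)$ increases strictly on $[q_2,1]$, this gives $\bar b(x)\le q_*$. Induction finishes the proof.
\end{IEEEproof}

Call a check node of age $\theta$ \emph{weak} if $|h|\le(v+\eta)\theta$.

\begin{lemma}[Weights of paths]\label{path}
A source of age $\theta$ satisfies $\int\zeta^s\le Ce^{-sv\theta}$. So does a variable node restricted to having at least one side tree. For a path of $m$ distinct skeleton nodes, with consecutive ages at most $T$ and independent side trees, the following hold.
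\begin{itemize}
\item[(a)] $\int W^s\le Ce^{-svm}$.
\item[(b)] On the event that no check node is weak, $\int W^a\le e^{-cm+C_\eta/a}$ for $0<a\le s$, and $\int W^s\le C_\eta e^{-(sv+c)m}$.
\item[(c)] There is $N_\eta\ge v+\eta$ such that, on the event that all check nodes have $|h|>N_\eta T$, $\int W^{\xi/T}\lesssim1$ for every fixed $\xi>0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The bounds on $\zeta$ follow from Lemma~\ref{grow}(a). The integral of $W^a$ factorizes over nodes. A node of age $0$ or a junction costs only a constant factor. Any other variable node contributes
\[
\phi(a)\lambda'(\E e^{-aX_{\theta-1}})\le\phi(a)\lambda_2+Ce^{-av\theta}.
\]
A check node contributes at most $\rho'(1)+Ce^{-c\theta}$, since $w^a\le1+\zeta^{2s}$ and $2s<1$. On the event $|h|>y$, we may replace $\rho'(1)$ by $\rho'(\Pr(|X_{\theta-1}|>y))$. The error terms sum to at most $C/a$. Now (\ref{rates}) and Lemma~\ref{grow}(b) give (a) and (b).

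For (c), the nodes of age below $\eta T$ cost at most $C^{\eta T}$. At larger ages, Lemma~\ref{grow}(a,c) gives $\E e^{-\xi X_{\theta-1}/T}\le R(q_*)+\eta$ at variable nodes. It also gives $\Pr(|X_{\theta-1}|>N_\eta T)\le1-q_*+\eta$ at check nodes, if $N_\eta$ is large. So each pair of consecutive nodes contributes at most $G'(q_*)+C\eta\le1+C\eta$.
\end{IEEEproof}

\subsection{Paths with an arbitrary input}
The next lemma lets us replace a message that has gone around the cycle by its worst possible value.

Let $u_1,\dots,u_m$ be distinct skeleton nodes whose ages rise for $m_0\ge0$ steps and then fall. The top age may be repeated. Suppose that $u_m$, of age $\theta_m$, satisfies $\int\zeta_m^s\le Ce^{-sv\theta_m}$. Define
\[
V_p\triangleq w_{p+1}\cdots w_{m-1}\zeta_m,\qquad
J_M\triangleq\min\Big\{1,\ e^MV_0,\ \min_pe^{|h_p|}V_p\Big\},
\]
where $p<m$ runs over the check nodes with $|h_p|<\infty$.

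\begin{lemma}[Influence of an arbitrary input]\label{pin}
Let $M\ge T$.
\begin{itemize}
\item[(a)] $\int J_M^s\le\exp(-cm_0+C\eta T+C_\eta\sqrt M)$.
\item[(b)] On the event that $m_1$ prescribed consecutive nodes contain no weak check, the same bound holds with $m_1$ in place of $m_0$.
\item[(c)] If $M=O(T^2)$, then $\int J_M^s\le e^{o(T)}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $p$ be the first weak check, and put $a=M^{-1/2}$. Then
\[
J_M^s\le(e^MV_0)^a\big(e^{(v+\eta)\theta_p}V_p\big)^{s-a}\le e^{\sqrt M+s(v+\eta)\theta_p}(w_1\cdots w_p)^aV_p^s .
\]
By Lemma~\ref{path}, the integral for a given $p$ is at most
\[
\exp\big(C_\eta\sqrt M+\eta T-cp-sv(\theta_m+m-p-\theta_p)\big).
\]
Here $\theta_m+m-p-\theta_p\ge2\max(m_0-p,0)$. If there is no weak check, use $J_M^s\le(e^MV_0)^a$. Summing over $p$ proves (a). In (b), the prescribed nodes lie all before $p$ or all after it. In either case Lemma~\ref{path}(b) supplies the factor $e^{-cm_1}$.

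For (c), let $p'\le p$ be the first check with $|h|\le N_\eta T$, and put $a=T^{-1/2}$. Use
\[
J_M^s\le(e^MV_0)^{\xi/T}\big(e^{N_\eta T}V_{p'}\big)^{a-\xi/T}\big(e^{(v+\eta)\theta_p}V_p\big)^{s-a},
\]
omitting a factor whose check node does not exist. Apply parts (c), (b) and (a) of Lemma~\ref{path} to the three successive stretches. The integral is at most $e^{C(\xi+\eta)T+o(T)}$, and $\xi,\eta$ are arbitrary.
\end{IEEEproof}

\section{Proof of Theorem \ref{main}}
We treat cases (i) and (ii) together, with $\delta=1$ in case (i). Case (iii) is done at the end. A quantity is \emph{negligible} if it is at most $e^{-cT}/\delta$. For small $c_0$, a sum of polynomially many negligible terms tends to $0$.

\subsection{The tail and the decision}
In the computation tree, a left and a right \emph{branch} leave the junction. On a cycle they wind around it in opposite directions. The junction has age $\tau\triangleq T-j$. Quantities on the right branch carry a prime.

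The branches deliver messages $z$ and $z'$. These combine to $y=z\circ z'$, which is $zz'$ at a variable junction and $z\boxplus z'$ at a check junction. The value $y$ then passes through the maps of the tail nodes $u_0,\dots,u_j$, from the junction to the root. Let $\Phi(y)$ be the result, $f(y)$ the error indicator, and $g(y)\triangleq\Phi(y)/(1+\Phi(y))$. With $H$ the weight of the tail, (F1) gives
\begin{equation}\label{lip}
|g(y)-g(\tilde y)|\le d(y,\tilde y)\min\{1,H\max(y,\tilde y)\}.
\end{equation}
When the junction reappears on a branch at age $\theta$, its side input $\zeta_*(\theta)$ includes the message coming from the tail. It is an exact likelihood ratio on a tree, so its mean is at most $1$.

Let $L_o$ be the channel LLR of the root. Consider the event that every subpath of a branch or of the tail with distinct nodes has weight at most $e^{KT}$, and that the same bound holds for the product of the side messages of the root. By Markov's inequality its complement has mass at most $C^Te^{-sKT}$. We fix $K$ to make this negligible, and work on the event from now on.

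By (\ref{tel}), all window outputs and all messages they produce on the tail are then at most $e^M$. Here $M=O(T^2)$ always. We can take $M=O(T)$ if the skeleton is a tree, or if $k\ge\sigma T$ for a fixed $\sigma>0$. In particular, no error occurs when $L_o>T^3$.

Let $\int^*$ be $\int$ with the expectation over $L_o$ replaced by
\[
\sum_{m\in\mathbb Z,\ m\le T^3}\min(1,e^m)\sup_{L_o\in[m,m+1]}.
\]
This operation sends $e^{-aL_o}$ to at most $CT^3$ for $0\le a\le s$. So Lemmas~\ref{path} and \ref{pin} hold for $\int^*$ up to a polynomial factor. In particular,
\begin{equation}\label{H}
\int^*H^s\le e^{-sv(T+j)+o(T)}\quad(j\ge1),\qquad \int^*H^s\le e^{o(T)}\quad(j=0).
\end{equation}

\begin{lemma}[From decisions to messages]\label{smooth}
If $\tilde y$ does not depend on $L_o$, then
\[
\int|f(y)-f(\tilde y)|\le\frac C\delta\int^*|g(y)-g(\tilde y)|.
\]
Next, let each branch deliver two values that do not depend on $L_o$. Let $\Gamma$ be the largest change of $g$ caused by switching the left value, and $\Gamma'$ the same for the right value. Then the absolute mixed second difference of $f$ has integral at most $(C/\delta)\int^*\min(\Gamma,\Gamma')$. In both bounds, the two sides may be restricted to an event determined by the graph and the channel values.
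\end{lemma}

\begin{IEEEproof}
By channel symmetry, for every interval $\mathcal J$,
\[
\Pr(L_o\in[m,m+1],\ L_o+U\in\mathcal J)\le(C/\delta)\min(1,e^m)|\mathcal J|.
\]
Fix all other data. The two decisions differ only if $L_o+U$ lies between $L_o+\log\Phi(y)$ and $L_o+\log\Phi(\tilde y)$. The part of this interval inside $[m-1,m+2]$ has length at most $C|g(y)-g(\tilde y)|$. Its second endpoint does not depend on $L_o$. So the union of these parts over $L_o\in[m,m+1]$ is at most twice as long as the longest one. This proves the first bound. A mixed difference vanishes unless a left switch and a right switch each change a decision, which gives the second bound.
\end{IEEEproof}

Let $I$ be the minimum of $J_M$ over the final segments $u_q,\dots,u_j$ of the tail. By (F1) and (F2), $|g(y)-g(\tilde y)|\le I$ for all inputs under consideration.

\begin{lemma}[The total influence of the tail]\label{tail}
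Uniformly in $\theta\le T$, $\int^*I^s(1+\zeta_*(\theta)^s)\le e^{o(T)}$. If the junction is restricted to degree at least three, then $\int^*I^s\zeta_*(\theta)^s\le e^{-sv\theta+o(T)}$.
\end{lemma}

\begin{IEEEproof}
For $j=0$ use $I\le1$ and Lemma~\ref{path}. For $j\ge1$, Lemma~\ref{pin}(c) bounds $\int^*I^s$. Apply (\ref{tel}) to the tail traversed towards the junction, counting the root as a source. It bounds $\zeta_*(\theta)$ by a sum over $q$ of products $\zeta_{u_q}w_{u_{q-1}}\cdots w_{u_0}$, taken at ages $\theta-q,\dots,\theta$. The $s$-th power of such a product has integral at most $e^{-sv\theta+o(T)}$. In the $q$-th term, bound $I$ by $J_M$ of the segment $u_{q+1},\dots,u_j$, or by $1$ if $q=j$. The two factors now involve disjoint nodes, and Lemma~\ref{pin}(c) applies.
\end{IEEEproof}

\subsection{Expansion in windows}\label{win}
Let $\nabla_{i,i'}f$ be the mixed backward difference of $f(z_i\circ z'_{i'})$ in $(i,i')$. No difference is taken in an index equal to $0$. Then $f=\sum_{i,i'\le\tau}\nabla_{i,i'}f$.

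In this subsection and the next two, $M=O(T)$. For a large constant $N$, define
\begin{equation}\label{B}
B_{i,i'}\triangleq
\begin{cases}
\min\{(\Delta_i\Delta'_{i'}H)^{1/2},\ d_i,\ d'_{i'},\ I\},&\text{variable junction},\\
\min\{(\Delta_id'_{i'}H)^{1/2},\ e^{NT}\Delta'_{i'},\ I\},&\text{check junction}.
\end{cases}
\end{equation}
At a check junction we allow $i'=0$, with $d'_0=1$ and the middle entry omitted. We also allow the mirror image of (\ref{B}), which by symmetry needs no separate treatment.

Since $\max(z_i,z_{i-1})=\Delta_i/d_i$, inequality (\ref{lip}) bounds $\min(\Gamma,\Gamma')^2$ by $\Delta_i\Delta'_{i'}H$ at a variable junction. At a check junction it gives the bound $(\Delta_id'_{i'}+d_i\Delta'_{i'})H$. The other entries of (\ref{B}) are upper bounds by (F1) and the property of $I$. So, by Lemma~\ref{smooth}, $\int|\nabla_{i,i'}f|$ is at most $C/\delta$ times the sum of $\int^*B_{i,i'}$ and its mirror image, provided neither window contains a copy of the junction. This also holds when exactly one index is $0$. At a variable junction such a term vanishes.

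Suppose a subpath of the right window has weight below $e^{-N'T}$. Then $B_{i,i'}\le e^{CT-N'T/2}$, which has negligible integral for large $N'$. At a variable junction the same holds for the left window. We discard these configurations. In those windows, by Lemma~\ref{path}(b) with $a=T^{-1/2}$,
\begin{equation}\label{strong}
\text{a stretch of $m$ nodes without a weak check has mass}\ \lesssim e^{-cm}.
\end{equation}

\subsection{The terms without a cycle}\label{tree}
First let the two windows be disjoint paths, with unnormalized skeleton weights. We show that $\int^*B_{i,i'}\le e^{-cT}$.

At a variable junction, $B_{i,i'}\le(\Delta_i\Delta'_{i'}H)^s$. The integral is at most $Ce^{-2sv\tau}\int^*H^s\lesssim e^{-svT}$.

At a check junction we have $j\ge1$, so $\int^*(\Delta_iH)^s\lesssim e^{-2svT}$. Consider the first $m$ nodes of the right window, where $m<i'$. If at least two are weak checks, (F2) bounds $d'_{i'}$ by $e^{2(v+\eta)T}$ times the weight between the first and the last of them. Otherwise we use $d'_{i'}\le1$. The remaining stretches obey (\ref{strong}). Thus $(d'_{i'})^s$ is bounded, on the configurations kept, by a function of these $m$ nodes with integral
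\begin{equation}\label{cap}
\lesssim\min\{C^m,\ e^{2svT-cm}\}.
\end{equation}
The product of (\ref{cap}) and $e^{-2svT}$ is at most $e^{-cT}$ for every $m$. Taking $m=i'-1$ proves the claim. The case $i'=0$ is immediate.

It follows that $\int_{\infty,j}|f-f(0)|$ is negligible. So is $\nu^k\int_{\infty,j}|\nabla_{i,i'}f|$ when $i+i'\ge2k$, because the normalization of the $i+i'$ ray nodes absorbs $\nu^k$. The estimates are unchanged if a window ends in a whole density evolution message instead of a source. Hence $\int_{0,j}|f-f(0)|$ is negligible, and so is the second term of (\ref{sum}).

For $\E[fQ]$, let $f^u$ be $f$ with the message of $u$ replaced by $0$. It does not depend on the degree of $u$. So in the term $\chi(u)$ we may replace $f$ by $f-f^u$. The same applies to a pair consisting of $u$ and one of its at most $T$ ancestors. By (F1) and Lemmas~\ref{path} and \ref{smooth}, $\E\sum_u|f-f^u|\lesssim e^{-svT}/\delta$. For any other pair, replace $f$ by $f-f^u-f^{u'}+f^{uu'}$. This is a mixed difference for two disjoint windows, with the last common ancestor as junction. Hence $\E[fQ]$ is negligible.

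\subsection{Long cycles}
Fix any $\sigma>0$, and let $k\ge\sigma T$. We show that the $(k,j)$ term of (\ref{sum}) is negligible. Put $\kappa=2k$ and $\ell=\kappa-1$.

If $i+i'\le\ell$, the windows are disjoint on the cycle. Then $\nabla_{i,i'}f$ has the same integral under $\int_{k,j}$ and $\nu^k\int_{\infty,j}$, so these terms cancel. The other terms on the rays were bounded above. On the cycle there remain the terms with $i,i'\le\ell<i+i'$ and, if $\tau>\ell$, the remainder $f-f(z_\ell\circ z'_\ell)$.

Apply the first part of Lemma~\ref{smooth} to the remainder, and telescope $g$ in each index in turn. A typical increment is
\[
D=|g(z_i\circ\tilde z)-g(z_{i-1}\circ\tilde z)|,
\]
where $i>\ell$ and $\tilde z$ is an output of a right window. Choose $i'$ to maximize $\Delta'_{i'}$. Then $\tilde z\le T\Delta'_{i'}$, and $d'_{i'}\ge1/T$ unless all right outputs vanish. At a variable junction, (\ref{lip}) gives $D\le TB_{i,i'}$. At a check junction,
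\[
D\le\min\{\Delta_iH+Td_i\Delta'_{i'}H,\ e^{NT}\Delta_i,\ I\}.
\]
So $D$ is at most $2B_{i,0}$, or at most $2T$ times a mirror image of (\ref{B}).

It remains to prove $\int^*_{k,j}B\le e^{-cT}$ for $B=B_{i,i'}$ with $i+i'>\ell$. In each case we bound $B$ by products in which no side tree is used twice. The parameter $\eta$ is chosen last.

\emph{Case 1: check junction, $i>\ell$.} Take the left nodes $\ell,\dots,1$ followed by the tail. This path contains every skeleton node once, and its ages rise throughout. If $p$ is a check node in its first part, then $\Delta_iH\le e^{|h_p|}V_p$. If $p$ is on the tail, then $I\le e^{|h_p|}V_p$. Also $\Delta_iH\le e^MV_0$. Hence $B\le J_M^s$, and Lemma~\ref{pin}(a) gives $\int^*B\lesssim e^{-c\ell}$.

\emph{Case 2: check junction, $i\le\ell$.} The nodes outside the left window and the tail are the first $m=\ell-i<i'$ nodes of the right window. The argument leading to (\ref{cap}) applies with this $m$.

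\emph{Case 3: variable junction.} Assume $i\ge i'$, and fix $0<\omega'\ll\omega\ll\sigma$. A \emph{long arc} is a subpath of a window with between $\kappa-2\omega T$ and $\kappa$ nodes. If a long arc has weight $W\ge1$, then $B\le I^sW^s$. The arc contains the junction at most once, so Lemmas~\ref{path} and \ref{tail} bound the integral by $C^{\omega T}e^{-sv\kappa+o(T)}$. We may therefore assume that all long arcs have weight below $1$. They can then be deleted from any upper bound of product form.

Write $i=b\kappa+r$ and $i'=b'\kappa+r'$ with $0\le r,r'<\kappa$. Let $V$ and $V'$ be the weights of the farthest $r$ and $r'$ nodes of the two windows. Then
\[
\Delta_i\le V,\qquad \Delta'_{i'}\le V',\qquad \int V'^s\le Ce^{-sv(\tau-b'\kappa)}\le Ce^{-svr'},
\]
and likewise for $V$. If $r'=0$, the source is a copy of the junction. It must have age $0$, so $\tau=b'\kappa$ and the bound holds with $V'=1$.

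Number the cycle along the left branch. Apart from the junction, the nodes not used by $V'$ are in positions $1,\dots,m$, where $m=\ell-r'$. Let $x_0$ be the largest integer below $i$ that is congruent to $m$ modulo $\kappa$, and put $o=i-x_0\in[1,\kappa]$.

\emph{(a) $o>\kappa-\omega T$.} If $r\le m$, then $m-r<\omega T$. So $V$ and $V'$ use disjoint nodes and miss fewer than $\omega T$ of them, and we use $B\le(VV'H)^s$. If $r>m$, then $o=r-m$. So $V$ is the weight of a long arc and $m<\omega T$, and we use $B\le(V'H)^s$. Either integral is $\lesssim C^{\omega T}e^{-sv\kappa}$.

\emph{(b) $o\le\kappa-\omega T$ and $i\le\ell$.} Here $o=i-m\ge\ell-2m$, so $m\ge(\omega T-1)/2$. Take the left nodes $m,\dots,1$ followed by the right nodes $1,\dots,i'$. Let $J=J_{2N'T}$ for this sequence. Its entry $e^{2N'T}V_0$ is at least $1$.

For a check node $p$ on the left, $\Delta_i\Delta'_{i'}\le e^{|h_p|}V_p$. For one on the right, $d'_{i'}\le e^{|h_p|}V_p$. Hence $B\le J^s(H^s+I^s)$. Lemma~\ref{pin}(a), (\ref{H}) and Lemma~\ref{tail} give $\int^*B\lesssim e^{-cm}$.

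\emph{(c) $o\le\kappa-\omega T$ and $i\ge\kappa$.} The left nodes $x\in(x_0-\omega'T,x_0]$ lie among the farthest $\kappa$ nodes of the left window. Those $\kappa$ nodes cover the cycle once.

Suppose that none of these $x$ is a weak check. Let $J=J_{2N'T}$ for the $\kappa$ nodes, ordered towards the source. Then $d_i\le J$ and $B\le J^sI^s$. In the proof of Lemma~\ref{pin}(b), the copy of the junction contributes a factor at most $1+\zeta_*^s$, which Lemma~\ref{tail} absorbs. The integral is $\lesssim e^{-c\omega'T}$.

Otherwise let $x$ be such a weak check. By (F2),
\[
\Delta_i\le e^{(v+\eta)(\tau-x)}w_{x-1}\cdots w_1 .
\]
Since $x_0-m$ is a multiple of $\kappa$, deleting long arcs leaves only the nodes $x'$ with $x_0-m<x'<x$, if any. They occupy all but at most $\omega'T+1$ of the positions $1,\dots,m$. Now $B\le(\Delta_iV'H)^s$ gives
\[
\int^*B\lesssim C^{\omega'T}e^{sv[(\tau-x_0)-m-(\tau-b'\kappa)]}
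=C^{\omega'T}e^{sv(i'-i+o-\ell)}\le C^{\omega'T}e^{sv(1-\omega T)}.
\]
This is exponentially small, and the long cycles are done.

\subsection{Short cycles}
Let $k<\sigma T$. We choose a new small constant $\omega$, and then $\sigma\ll\omega$. The cycle nodes have total mass at most $C^{\sigma T}$. By Section~\ref{tree}, the $(k,j)$ difference in (\ref{sum}) equals $\int_{k,j}(f-f(0))$ up to a negligible error.

Let $D$ be the sum of $\max(-L,0)$ over the degree-two variable nodes of the cycle. Let $\mathcal R$ be the event that $D\le\omega T$ and that every other node on the branches, of age $\theta$, has $\zeta\le e^{\omega T-v\theta}$. By Markov's inequality and Lemmas~\ref{path} and \ref{tail},
\[
\int^*I^s1_{\mathcal R^c}\le C^{\sigma T}e^{-s\omega T+o(T)}.
\]
So we may restrict to $\mathcal R$. From $z\boxplus\zeta\le z+\zeta$ we have
\begin{equation}\label{union}
z\le\sum_{\text{sources }i}\zeta_i\prod_{\text{variable nodes }x<i}\zeta_x .
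\end{equation}

\emph{Long tails, $j>T/2$.} On $\mathcal R$ we have $y\le e^{3\omega T^2}$. So $|g(y)-g(0)|$ is at most $J_{3\omega T^2}$ of the whole tail. By Lemma~\ref{pin}(a) the integral is at most
\[
C^{\sigma T}\exp\big(-cT/2+C\eta T+C_\eta\sqrt{3\omega}\,T\big).
\]
This is exponentially small if $\eta$, $\omega$ and $\sigma$ are taken small in that order.

\emph{$j\le T/2$, and the cycle has a variable node of degree at least three.} Consider a term of (\ref{union}) with $b=\lfloor i/\kappa\rfloor$ complete laps. The degree-two nodes contribute at most $e^{(b+1)\omega T}$. Every other variable node is visited at least $b$ times, at ages with mean at least $(\tau-\kappa)/2\ge T/5$. It contributes at most $e^{-b(v/5-\omega)T}$. A check source contributes at most $e^{\omega T}$. If $b=0$, the source is a check node of age at least $2T/5$. So every term is at most $e^{-vT/6}$. The bound $|g(y)-g(0)|\le(yH)^s$ and (\ref{H}) make this case negligible.

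Now let all variable nodes of the cycle have degree two, and let $Z$ be the sum of their LLRs. When $Z$ is finite, negating these $k$ LLRs sends $z,z'$ to $1/z,1/z'$. By channel symmetry, it multiplies the probability of the configuration by $e^{-Z}$.

\emph{The root is off the cycle.} The junction is then a check node, and the negation leaves $y=z\boxplus z'$ unchanged. At the cost of a factor $2$ we may assume $Z\ge0$, doing so before the restrictions to good events. Then (\ref{union}) gives $y\le2Te^{2\omega T}$, and $\int^*(yH)^s$ is exponentially small by (\ref{H}).

\emph{The root is on the cycle.} This case has mass $\mu^k$, and $f(0)=0$. For an isolated cycle the limiting decision is known \cite{weiss}, but we need a bound uniform in $k$. Here $\Phi=e^{-L_o}zz'$, and $\mathcal R^c$ itself has exponentially small mass.

On $\mathcal R\cap\{Z\ge0\}$, the terms of (\ref{union}) with a source of age at least $T/4$ contribute $o(1)$ to $\Phi$. Every other term has at least $b=\lfloor3T/(4\kappa)\rfloor$ complete laps. Let $S$ be $1$ plus the sum of the side inputs of the $k$ check nodes over all ages. It is independent of the LLRs on the cycle, and $\E S^{1/2}\le Ck$ by Lemma~\ref{grow}(a). We obtain $\Phi\le o(1)+S^2e^{3D-2bZ}$.

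An error requires $\Phi\ge e^{-1}$. So on $\mathcal R$ it implies
\begin{equation}\label{last}
2bZ\le2\log S+3D+2,
\end{equation}
which holds trivially when $Z<0$. By Markov's inequality, (\ref{last}) has probability at most
\[
Ck\Big(\E\,e^{-L/2+3\max(-L,0)/(4b)}\Big)^k .
\]
For small $\sigma$, $b$ is large, and $\mu$ times the last expectation is below a constant less than $1$. This gives a summable bound in $k$, uniform in $T$.

For fixed $k$ we have $b\to\infty$, so $\Pr(Z>0,\text{ error})\to0$. Negating the LLRs and $U$ reverses the decision. Hence $\Pr(Z<0,\text{ no error})\to0$, and the error probability given $Z=0$ is exactly $1/2$. By dominated convergence, these terms of (\ref{sum}) sum to $\alpha_\infty+o(1)$. This proves cases (i) and (ii).

\subsection{No variable nodes of degree two}
In case (iii), the recursion in Lemma~\ref{grow} gives $\E e^{-sX_{T-1}}\le Ce^{-c2^t}$. The cycle-free part of $\alpha(t)$ is at most $C^T\Pb(\infty,t)$ in absolute value, so it tends to $0$.

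On a single-cycle neighborhood, (\ref{tel}) bounds $\Phi$ by a sum of $O(T^2)$ products of at most $3T$ factors $w$ or $\zeta$. Each factor has a bounded $s$-th moment. One factor is the side input of the root, which has a side tree because its degree is at least three. H\"older's inequality with exponent $s/(3T)$ gives $\Pr(\Phi\ge1)\le CT^2e^{-c2^t/T}$. The total mass of the skeletons is at most $C^T$. Hence $\alpha(t)\to0=\alpha_\infty$.\hfill$\blacksquare$

\section{Examples}
Take the $(2,3)$-regular ensemble on the Gaussian channel with inputs $\pm1$ and noise standard deviation $\varsigma$. Here $\mu=2$ and $\mathfrak B=e^{-1/(2\varsigma^2)}$. The Bhattacharyya recursion converges whenever $\mathfrak B<1/2$. So for all $\varsigma<(2\log2)^{-1/2}\approx0.849$, with ordinary hard decisions,
\[
\alpha(t)\to\frac12\sum_{k\ge1}2^k\,\mathsf Q(\sqrt k/\varsigma),
\]
where $\mathsf Q$ is the Gaussian tail function. In comparison, the condition $\lambda'(0)\lambda'(1)\rho'(1)^2\mathfrak B<1$ discussed in \cite{src} ends at $\varsigma\approx0.601$.

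For the irregular ensemble plotted in \cite{exp}, $\lambda_2=0.5$ and $\rho'(1)=2.508$. On the BEC below threshold, with erasures counted as whole errors, the coefficient converges to $0.627\epsilon/(1-1.254\epsilon)$. This proves the convergence observed there in that range.

\section{Outlook}
Two nontrivial cases below threshold are not covered. The first is the undithered decision when $\lambda_2>0$ and the channel, other than the BEC, has no bounded LLR density. The binary symmetric channel is an example. Smoothness is used only in Lemma~\ref{smooth}, and removing it calls for a bound on the probability that the final LLR is exponentially close to zero. The second is $\mu\epsilon_0=1$, where paths without a weak check are critical and the first bound of Lemma~\ref{path}(b) loses its uniform rate.

Theorem~\ref{main} concerns the coefficient of $n^{-1}$ only. On soft channels it would be useful to bound the remainder of the expansion uniformly in $t$. Theorem~\ref{dec} also holds above threshold, where it may be a starting point for finding the limit of $\alpha(t)$ on BMS channels.

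\end{document}
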